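\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hp}{{\hat\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Transfer in Reinforcement Learning and Its Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning uses a solved source task to reduce the number of samples needed in a new reinforcement learning task. A transfer method is safe if its answer remains correct when the source is misleading. We determine, up to logarithmic factors, how much safe transfer can save in a discounted Markov decision process with $S$ states, effective horizon $H=1/(1-\gamma)$ and synchronous sampling. The largest possible speedup is $\min\{\sqrt S,H^2\}$, both for estimating the optimal Q-function and for finding a near-optimal policy. The upper bound holds task by task. We give one polynomial-time algorithm that uses no source and, on every task, is within a factor $\min\{\sqrt{1+S_\eps},H^2\}$ of every safe algorithm, including one that is handed the true model. Here $\eps$ is the accuracy, $S_\eps$ counts the states with at least two $\eps$-optimal actions, and we allow an additive $\Ot(\mathrm{poly}(H)/\eps)$ samples per state-action pair. Thus safe transfer can help substantially only when many actions are nearly tied. Conversely, we give a safe condition based on the squared Bellman error, and a family of tasks on which it attains the largest speedup from a transferred Q-function alone. These results also determine the best competitive ratio for instance-optimal learning in this model.
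\end{abstract}

\section{Introduction}

Reinforcement learning (RL) needs many samples, and a learner has often solved related tasks before. Transfer learning tries to turn this experience into savings \cite{taylor}. The learner seldom knows how closely the tasks are related, so it must also protect itself against a misleading source.

Wang et al.\ \cite{wang} studied both issues for synchronous Q-learning. Their target transfer Q-learning uses the source Q-function as the update target for as long as a \emph{safe condition}, based on the maximal Bellman error, holds. They asked when transfer lowers the sample complexity of RL, and in what way. Their analysis compares one transfer rule with Q-learning at step size $1/n$. Much faster source-free methods exist, so this comparison does not measure the value of the source itself.

Worst-case analysis does not measure it either. On the standard hard tasks even a close source model does not improve the minimax rate \cite{feng}, but this says nothing about other tasks. We therefore compare algorithms on each task separately. Let $\Ntr(M)$ be the least number of samples per state-action pair used on the task $M$ by any algorithm that is correct on all tasks. This algorithm may be designed with full knowledge of $M$. Hence $\Ntr(M)$ is a lower bound for every safe transfer method, with every source.

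Our main result (Theorem~\ref{thm:main}) is that a single safe algorithm with no source uses
\[
\Ot\Big(\min\Big\{\sqrt{1+S_\eps(M)}\;\Ntr(M)+\frac{H^3}{\eps},\ \ H^2\,\Ntr(M)+\frac{H^5}{\eps}\Big\}\Big)
\]
samples per pair on every $M$. Here $S_\eps(M)\le S$ is the number of states with more than one $\eps$-optimal action. We assume no minimal action gap, no uniqueness of the optimal policy and no mixing.

A union bound over policies would give a factor $S$. The square root comes from the following idea. Suppose that the sampling noise in $N$ samples often makes some policy look too good. Average the noise conditionally on which policy that is, and build this average into the transition kernel. We obtain a random task in which the spurious improvement is real. We show that about $N/\sqrt S$ samples are needed to tell this task from $M$. A safe algorithm must pay that price whatever its source says.

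We then show that the limit is attained. We replace the maximal Bellman error in the safe condition by a combination of the maximal and the squared error (Theorem~\ref{thm:transfer}). On a simple family of tasks, the resulting method beats every source-free algorithm by the factor $\min\{\sqrt S,H^2\}$, up to logarithms (Theorem~\ref{thm:lower}).

\section{Related Work}

Without a source, the minimax number of samples per pair is $\widetilde\Theta(H^3/\eps^2)$ \cite{azar,aky,li}. It was recently determined up to constants \cite{zurek}. With a source, Feng et al.\ \cite{feng} bound the sample complexity when the distance between the two models is known. Qu et al.\ \cite{qu} prove a minimax lower bound for source data with shifted dynamics. Golowich and Moitra \cite{gm} use Q-value predictions to improve regret bounds. These works do not bound the gain of all safe methods on each task.

The closest results concern instance-optimal learning. Khamaru et al.\ \cite{khamaru} prove a local minimax lower bound for estimating $Q^*$ from synchronous samples. They match it under a uniqueness or Lipschitz condition on the optimal policy, once the sample size exceeds a task-dependent threshold. Xia et al.\ \cite{xia} give corresponding stopping rules. Gap-dependent bounds for adaptive sampling appear in \cite{zanette,marjani}. In combinatorial pure exploration, the general upper bound exceeds the instance lower bound by about the logarithm of the number of candidates \cite{chen}. For policies that logarithm is $S\log A$. To our knowledge, the best competitive ratio for synchronous RL was not known.

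Square-root gaps between testing and estimation are classical \cite{ingster}. They also occur, in the worst case, between verifying and learning a classifier \cite{gold,mutreja}. Our bound holds for each individual task.

We use several known tools. These are Ingster's second moment method \cite{ingster}, the level-one inequality for conditional means (see \cite{odonnell}), the leave-one-out argument of \cite{aky,li}, double sampling of Bellman errors \cite{baird}, and moment matching \cite{lns,cailow}. Our source-free stopping rule combines the multiple replications procedure of \cite{mak} with the convex hull confidence intervals of \cite{hulc}.

\section{Q Learning Background}

A task is a Markov decision process (MDP) $M=(\mathcal S,\mathcal A,P,r,\gamma)$ with $S$ states and $A$ actions. The reward $r(s,a)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, and the kernel $P$ is unknown. Put $H=1/(1-\gamma)$. We write $i=(s,a)$ for a pair and $P_i$ for its next-state distribution. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

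Policies are deterministic and stationary. The value functions satisfy
\[
Q^\pi=r+\gamma PV^\pi,\quad V^\pi(s)=Q^\pi(s,\pi(s)),\qquad
Q^*=r+\gamma PV^*,\quad V^*(s)=\max_aQ^*(s,a).
\]
Both Bellman operators are $\gamma$-contractions. So a table with Bellman error $b$ is within $H\|b\|$ of the fixed point. Fix an optimal policy $\pi^*$.

For $\zeta\in\mathbb R^{SA}$, let $Q^\pi[\zeta],V^\pi[\zeta],Q^*[\zeta],V^*[\zeta]$ be the value functions for the kernel $P$ and the reward $r+\zeta$. Each entry of $Q^\pi[\zeta]$ is affine in $\zeta$, with nonnegative coefficients that sum to $H$. Moreover $Q^*[\zeta]=\max_\pi Q^\pi[\zeta]$.

Fix $\eps\in(0,1]$. An action is \emph{$\eps$-optimal} at $s$ if $V^*(s)-Q^*(s,a)\le\eps$. Let $S_\eps(M)$ be the number of states with at least two such actions.

Sampling is synchronous, as in \cite{wang}. One \emph{round} gives an independent next state for every pair. For a batch of $N$ rounds and a confidence level $\delta\in(0,1)$, we put
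\begin{equation}\label{eq:ell}
\ell=3\ln(10SAN/\delta),\qquad \tau=\sqrt{8\ell/N}.
\end{equation}
Then $1000\,SAN^2e^{-\ell}\le\delta/N$. The symbol $\Ot$ hides powers of $\log(2SAH/(\eps\delta))$, and $c,C$ denote positive absolute constants.

\section{Safe Transfer Learning}

We first define the best possible cost of safe transfer. We then describe the source-free algorithm that competes with it.

We treat two goals together. For the \emph{value goal}, the output is a table $o$, and it is \emph{correct} if $\|o-Q^*\|\le\eps$. For the \emph{policy goal}, the output is a policy $o$, and it is \emph{correct} if $\|V^o-V^*\|\le\eps$.

An algorithm may be randomized, and it decides when to stop. It is \emph{$\delta$-safe} if, for every kernel $P$, the probability that it stops with an incorrect output is at most $\delta$. Its \emph{cost} on $M$ is the least $n\ge1$ such that it stops within $n$ rounds with probability at least $0.95$. For either goal, define
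\[
\Ntr(M)=\text{the minimum cost on $M$ over all $0.05$-safe algorithms.}
\]
A safe transfer method, together with its source, is one of the algorithms in this minimum. The source may consist of Q-functions, policies, models or data from any number of tasks. It may even be $M$ itself.

Algorithm~\ref{alg:free} uses no source. It learns a policy from one batch and checks it on several others. Hats and a subscript $j$ denote value functions under the empirical kernel $\hat P_j$. Each stage solves $O(\ell)$ tabular MDPs, so it runs in polynomial time.

\begin{algorithm}[h]
\caption{Source-Free Learning by Replication}\label{alg:free}
\begin{algorithmic}[1]
\FOR{$N=2,4,8,\dots$, skipping every $N$ with $H^3\tau^2>10^{-7}\eps$}
\STATE Set $J=\lceil4\ell\rceil$. Form $\hat P_0,\dots,\hat P_J$ from fresh batches of $N$ rounds each.
\STATE Let $\hp$ be an optimal policy for $\hat P_0$.
\STATE Test 1: $\|\hat V_j^*-\hat V_j^\hp\|\le\eps/4$ for all $1\le j\le J$.
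\STATE Test 2: $\|\hat Q_j^\hp-\hat Q_{j'}^\hp\|\le\eps/4$ for all $1\le j,j'\le J$.
\STATE Policy goal: return $\hp$ if Test 1 holds. Value goal: return $\hat Q_1^\hp$ if both tests hold.
\ENDFOR
\end{algorithmic}
\end{algorithm}

At every executed stage we have $\tau\le1$ and $J+1\le N$. The next proposition lets us replace a change of kernel by a change of reward.

\begin{proposition}\label{prop}
Let $P'$ be a kernel, $W\in\mathbb R^S$ and $\zeta=\gamma(P'-P)W$. Let $\bullet$ stand for $*$ or for a policy, and let $Q',V'$ be the corresponding value functions for $(P',r)$. Then
\[
\|Q'-Q^\bullet[\zeta]\|\le H\|(P'-P)(V'-W)\|.
\]
If $W=V^\bullet$, then also $\|V'-V^\bullet\|\le H\|\zeta\|$.
\end{proposition}

\begin{proof}
The Bellman error of $Q'$ in $(P,r+\zeta)$ is $\zeta+\gamma(P-P')V'=\gamma(P'-P)(W-V')$. If $W=V^\bullet$, the Bellman error of $Q^\bullet$ in $(P',r)$ is $\zeta$.
\end{proof}

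\section{Convergence Rate with and without Transfer}

This section contains three theorems. Theorem~\ref{thm:safe} shows that Algorithm~\ref{alg:free} is safe. Theorem~\ref{thm:stable} shows that a task with small $\Ntr$ is stable under random perturbations. Theorem~\ref{thm:main} deduces that Algorithm~\ref{alg:free} stops early on such a task.

\begin{theorem}\label{thm:safe}
Algorithm~\ref{alg:free} is $\delta$-safe for both goals.
\end{theorem}

We need two lemmas for the proof.

\begin{lemma}\label{lem:loo}
Let $\hat P$ come from $N$ rounds, with $\tau\le1$. Let $\bullet$ stand for $*$ or for a fixed policy. With probability at least $1-6SANe^{-\ell}$,
\[
H\|(\hat P-P)(\hat V^\bullet-V^\bullet)\|\le 2H^3\tau^2 .
\]
\end{lemma}

\begin{proof}
For any $W$ independent of the samples at the pair $i$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\PP\big(|(\hat P_i-P_i)W|>\tau\|W\|\big)\le2e^{-\ell}.
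\end{equation}
Apply this to $V^\bullet$ at every pair. Proposition~\ref{prop} then gives $\|\hat V^\bullet-V^\bullet\|\le H^2\tau$.

Let $V^{i,u}$ be the state-value function obtained when the empirical Bellman equation at $i$ is replaced by $Q(i)=u$. It is independent of the samples at $i$, and it is $1$-Lipschitz in $u$. It equals $\hat V^\bullet$ at $u=\hat Q^\bullet(i)\in[0,H]$. Apply \eqref{eq:hoeff} to $V^{i,u}-V^\bullet$ for every $i$ and every $u\in\{0,H/N,\dots,H\}$. Rounding $\hat Q^\bullet(i)$ to this grid gives
\[
|(\hat P_i-P_i)(\hat V^\bullet-V^\bullet)|\le\tau(H^2\tau+H/N)+2H/N\le2H^2\tau^2 .
\]
We used \eqref{eq:hoeff} at most $SA(N+2)\le 3SAN$ times.
\end{proof}

\begin{lemma}\label{lem:median}
If $X$ is a sum of independent centered variables, each at most $\beta$ in absolute value, then $\PP(X\ge-8\beta)\ge1/4$.
\end{lemma}

\begin{proof}
If $\mathrm{Var}(X)\le16\beta^2$, use Chebyshev's inequality. Otherwise the Berry--Esseen theorem gives $\PP(X\ge0)\ge\frac12-\beta/\sqrt{\mathrm{Var}(X)}\ge\frac14$.
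\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Fix an executed stage and condition on batch $0$. Put $\eta=2H^3\tau^2\le\eps/12$. For $\pi\in\{\pi^*,\hp\}$ and $j\ge1$, let
\[
X_j^\pi=Q^\pi[\gamma(\hat P_j-P)V^\pi]-Q^\pi .
\]
On the events of Lemma~\ref{lem:loo}, Proposition~\ref{prop} gives $\|\hat Q_j^\pi-Q^\pi-X_j^\pi\|\le\eta$.

For each $j$, consider the at most $3SA$ variables
\[
X_j^{\pi^*}(s,\pi^*(s))-X_j^\hp(s,\hp(s)),\qquad X_j^\hp(i),\qquad -X_j^\hp(i).
\]
Each is a sum of independent centered terms, one for each sample, bounded by $2H^2/N$. Since $16H^2/N\le\eta$, Lemma~\ref{lem:median} shows that each is at least $-\eta$ with probability at least $1/4$. So each is at least $-\eta$ for some $j$, except with probability $(3/4)^J\le e^{-\ell}$.

Assume that all these events hold. If Test 1 passes, then for every $s$ there is a $j$ with
\[
V^*(s)-V^\hp(s)\le\hat V_j^{\pi^*}(s)-\hat V_j^\hp(s)+3\eta\le\eps/4+3\eta\le\eps/2 .
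\]
If Test 2 also passes, then $\|\hat Q_1^\hp-Q^\hp\|\le\eps/4+2\eta\le\eps/2$, and so $\|\hat Q_1^\hp-Q^*\|\le\eps$. The events fail with total probability at most $15SAN^2e^{-\ell}\le\delta/N$. Summing over $N$ proves the theorem.
\end{proof}

To state the next theorem we introduce a family of tasks near $M$. Let $\sigma_i^2=\gamma^2\mathrm{Var}_{P_i}(V^*)$, so that $\sigma_i\le H$. Fix $\alpha>0$ with
\begin{equation}\label{eq:alpha}
H^3\alpha^2\le\eps/16 .
\end{equation}
Let $I=\{i:\sigma_i\ge H\alpha\}$, and let $\mathcal C$ be the cube of vectors in $[-1,1]^{SA}$ that vanish outside $I$. For $y\in\mathcal C$, let $M_y$ be the task with
\[
P_{y,i}(s')=P_i(s')\big(1+\alpha y_i\phi_i(s')\big),\qquad
\phi_i(s')=\frac{\gamma\,(V^*(s')-P_iV^*)}{\sigma_i}\qquad(i\in I),
\]
and with the other rows unchanged. Under $P_i$ the function $\phi_i$ has mean $0$ and variance $1$, and $|\phi_i|\le1/\alpha$. Hence $P_y$ is a kernel. The vector $\zeta(y)=\gamma(P_y-P)V^*$ has entries $\alpha\sigma_iy_i$.

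Write $q^\bullet(y)=Q^\bullet[\zeta(y)]$ and $v^\bullet(y)=V^\bullet[\zeta(y)]$. The loss of $\pi^*$ under the perturbed reward is
\[
\Phi(y)=\|v^*(y)-v^{\pi^*}(y)\|=\max_{s,\pi}\big(v^\pi(y)-v^{\pi^*}(y)\big)(s).
\]
The function $\Phi$ is convex, and $\Phi(0)=0$.

\begin{theorem}\label{thm:stable}
Fix a goal, assume \eqref{eq:alpha}, and let $\ell\ge\max\{1,\ln(SA)\}$. Put $m=1+S_\eps(M)$ and $h=\alpha^2\Ntr(M)$. Suppose that
\[
R=1\ \text{ and }\ h\le\frac1{200\,\ell\sqrt m},\qquad\text{or}\qquad R=H\ \text{ and }\ h\le\frac1{200\,\ell}.
\]
Let $Y\in\mathcal C$ have independent centered coordinates. With probability at least $1-5SAe^{-\ell}$,
\[
\Phi(tY/R)\le8t\eps\qquad\text{for all }0\le t\le1/15,
\]
and, for the value goal, also $\|q^{\pi^*}(Y)-Q^*\|\le3\eps$.
\end{theorem}

The square root comes from the following lemma. It replaces $Y$, whose squared norm can be $SA$, by a much shorter random vector that violates the same constraints.

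\begin{lemma}\label{lem:prior}
Let $Y\in\mathcal C$ have independent centered coordinates, and let $D>0$. Call an affine function $\psi$ \emph{admissible} if $\psi\le0$ on $\{y\in\mathcal C:|y|^2\le D\}$.
\begin{enumerate}
\item[(a)] Every admissible $\psi$ satisfies $\PP(\psi(Y)>0)\le e^{-D/2}$.
\item[(b)] Let $m,\ell\ge1$, and let $\Psi$ be a maximum of at most $e^{m\ell}$ affine functions with $\PP(\Psi(Y)>0)\ge2e^{-\ell}$. Then there is a finitely supported law $\nu$ on $\mathcal C$ such that:
\begin{enumerate}
\item[(i)] $\Psi(y)>0$ and $|y|^2\le4m\ell$ on the support of $\nu$;
\item[(ii)] $\E e^{h\ip y{y'}}\le e^{3h\ell\sqrt m}$ for independent $y,y'\sim\nu$ and $0\le h\le1/\sqrt m$;
\item[(iii)] $\nu(\psi>0)\le e^{\ell-D/2}$ for every admissible $\psi$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Hoeffding's lemma gives $\E e^{\ip uY}\le e^{|u|^2/2}$. For an event $B$ of positive probability, let $y_B=\E[Y\mid B]\in\mathcal C$. By Jensen's inequality, $e^{\ip u{y_B}}\le e^{|u|^2/2}/\PP(B)$. Taking $u=y_B$ gives the level-one inequality
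\begin{equation}\label{eq:level}
\PP(B)\le e^{-|y_B|^2/2}.
\end{equation}
If $B=\{\psi(Y)>0\}$ has positive probability, then $\psi(y_B)>0$, and so $|y_B|^2>D$. This proves (a).

For (b), split $\{\Psi(Y)>0\}$ into cells according to the first of the affine functions that is positive. Discard the cells of probability below $e^{-(m+1)\ell}$. The remaining cells $B_k$ have a union $B$ with $\PP(B)\ge e^{-\ell}$. Let $\nu$ put mass $\PP(B_k)/\PP(B)$ on $y_{B_k}$.

The affine function of a cell is positive at the mean of that cell. Also $|y_{B_k}|^2\le2(m+1)\ell$ by \eqref{eq:level}. This proves (i). For fixed $y'$ in the support, Jensen's inequality within each cell gives
\[
\E_{y\sim\nu}\,e^{\ip y{y'}/\sqrt m}\le\frac{\E e^{\ip Y{y'}/\sqrt m}}{\PP(B)}\le e^{\ell+|y'|^2/(2m)}\le e^{3\ell}.
\]
Since $x\mapsto x^{h\sqrt m}$ is concave, (ii) follows. Finally, let $B'$ be the union of the remaining cells with $\psi(y_{B_k})>0$. If there are any, then $\psi(y_{B'})>0$, so $\PP(B')\le e^{-D/2}$ by \eqref{eq:level}. Dividing by $\PP(B)$ proves (iii).
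\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $n=\Ntr(M)$. Take a safe algorithm with cost $n$ on $M$ and cut it off after $n$ rounds. On $M$ it gives a correct output with probability at least $0.9$. On any task it gives an incorrect output with probability at most $0.05$.

Let $\Lambda_y$ be the likelihood ratio of $n$ rounds of $M_y$ with respect to $M$. By independence,
\begin{equation}\label{eq:lr}
\E_M[\Lambda_y\Lambda_{y'}]=\prod_{i\in I}(1+\alpha^2y_iy_i')^n\le e^{h\ip y{y'}}.
\end{equation}
Recall that a law with likelihood ratio $\Lambda$ is at total variation distance at most $\frac12\sqrt{\E\Lambda^2-1}$, and at Kullback--Leibler (KL) divergence at most $\ln\E\Lambda^2$.

\emph{Step 1: a correct output gives an affine approximation of $v^*$.}
We have $\|(P_y-P)W\|\le\alpha\|W\|$ for every $W$, and $\|\zeta(y)\|\le\alpha H$. By Proposition~\ref{prop}, the optimal value of $M_y$ is within $H^2\alpha$ of $V^*$. So the optimal Q-function of $M_y$ is within $H^3\alpha^2\le\eps/16$ of $q^*(y)$.

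If a policy $o$ is correct for $M_y$, its value in $M_y$ is within $\eps+H^2\alpha$ of $V^*$. By Proposition~\ref{prop} with $W=V^*$, that value is within $H\alpha(\eps+H^2\alpha)\le5\eps/16$ of $v^o(y)$.

Define the affine map $L_o(y)=v^o(y)$ for a policy $o$. For a table $o$, let $L_o(y)$ be the constant vector $\max_ao(\cdot,a)$. We have shown that
\begin{equation}\label{eq:affine}
o\text{ is correct for }M_y\quad\Longrightarrow\quad\|L_o(y)-v^*(y)\|\le2\eps .
\end{equation}
For the value goal we also get $\|o-q^*(y)\|\le2\eps$.

\emph{Step 2: short perturbations.}
Put $D=1/(10h)$, and call $y\in\mathcal C$ \emph{short} if $|y|^2\le D$. For short $y$, \eqref{eq:lr} shows that the data laws of $M_y$ and $M_{-y}$ are within total variation $0.17$ of that of $M$. Since $0.9>2(0.05+0.17)$, some output $o$ is correct for all three tasks. By \eqref{eq:affine},
\[
v^*(y)+v^*(-y)\le2L_o(0)+4\eps\le2V^*+6\eps=v^{\pi^*}(y)+v^{\pi^*}(-y)+6\eps .
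\]
As $v^*(-y)\ge v^{\pi^*}(-y)$, we obtain
\begin{equation}\label{eq:short}
\Phi(y)\le6\eps\qquad\text{for all short }y.
\end{equation}
For the value goal we also have $q^{\pi^*}(\pm y)\le q^*(\pm y)\le o+2\eps\le Q^*+3\eps$. The two tables $q^{\pi^*}(\pm y)$ average to $Q^*$, so
\begin{equation}\label{eq:shortq}
\|q^{\pi^*}(y)-Q^*\|\le3\eps\qquad\text{for all short }y.
\end{equation}

Let $d_y(s,a)=q^{\pi^*}(y)(s,a)-v^{\pi^*}(y)(s)$. This is affine in $y$ and at most $\Phi(y)$. Apply Lemma~\ref{lem:prior}(a) to each entry, using \eqref{eq:short}, \eqref{eq:shortq} and $D/2\ge10\ell$. With probability at least $1-3SAe^{-\ell}$, the last claim of the theorem holds and
\begin{equation}\label{eq:adv}
d_Y(s,a)\le6\eps\qquad\text{for all }(s,a).
\end{equation}
Inequality \eqref{eq:adv} bounds the Bellman error of $v^{\pi^*}(Y)$, so $\Phi(Y)\le6H\eps$. By convexity, this settles the case $R=H$. Assume from now on that $R=1$.

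\emph{Step 3: all nearly optimal policies at once.}
Let $\Pi_\eps$ be the set of policies that use only $\eps$-optimal actions. Define $\Phi_0$ like $\Phi$, with $\pi$ restricted to $\Pi_\eps$. It is a maximum of at most $SA^{m-1}\le e^{m\ell}$ affine functions. We claim that
\begin{equation}\label{eq:claim}
\PP(\Phi_0(Y)>8\eps)<2e^{-\ell}.
\end{equation}
Suppose not, and take $\nu$ from Lemma~\ref{lem:prior}(b) with $\Psi=\Phi_0-8\eps$. Consider two experiments that begin by drawing $y\sim\nu$. Under $\mathbf P$ the algorithm runs on $M_y$, and under $\mathbf P_0$ it runs on $M$. Let $E$ be the event that it gives an output that is correct for both $M$ and $M_y$.

By \eqref{eq:lr} and property (ii), the marginal laws of the data in the two experiments are within total variation $\frac12\sqrt{e^{0.015}-1}<0.1$. Hence
\[
\mathbf P(E)\ge0.9-0.1-0.05>1/2 .
\]

Under $\mathbf P_0$ the output is independent of $y$. Fix an output $o$ that is correct for $M$, and put
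\[
\psi_s(y)=\big(L_o(y)-v^{\pi^*}(y)\big)(s)-6\eps .
\]
Each $\psi_s$ is admissible. This follows from \eqref{eq:short} for the policy goal, and from \eqref{eq:shortq} and $L_o\le V^*+\eps$ for the value goal. Every $y$ in the support of $\nu$ has $\Phi(y)\ge\Phi_0(y)>8\eps$. So if $o$ is correct for $M_y$, then \eqref{eq:affine} gives $\psi_s(y)>0$ for some $s$. Property (iii) and $D/2\ge10\ell\sqrt m$ now yield
\[
\mathbf P_0(E)\le Se^{\ell-D/2}\le e^{-8\sqrt m}.
\]
By the data processing inequality,
\[
\mathrm{KL}(\mathbf P\,\|\,\mathbf P_0)\ge\mathbf P(E)\ln\frac1{\mathbf P_0(E)}-\ln2\ge4\sqrt m-\ln2 .
\]
But \eqref{eq:lr} and property (i) give $\mathrm{KL}(\mathbf P\,\|\,\mathbf P_0)\le4hm\ell\le\sqrt m/50$. This contradiction proves \eqref{eq:claim}.

\emph{Step 4: the remaining actions.}
Assume \eqref{eq:adv} and $\Phi_0(Y)\le8\eps$, and let $0\le t\le1/15$. Let $u$ be the optimal value for the reward $r+\zeta(tY)$ when only the $\eps$-optimal actions of $M$ are allowed. Since $\Phi_0$ is convex and $\Phi_0(0)=0$,
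\[
0\le u-v^{\pi^*}(tY)\le8t\eps .
\]
An excluded pair $i=(s,a)$ has $d_0(i)<-\eps$. Therefore
\[
r(i)+\zeta(tY)_i+\gamma P_iu-u(s)\le d_{tY}(i)+8t\eps\le-(1-t)\eps+6t\eps+8t\eps\le0 .
\]
So $u$ solves the unrestricted Bellman equation. Thus $u=v^*(tY)$ and $\Phi(tY)\le8t\eps$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For either goal and every task $M$, with probability at least $1-\delta$, Algorithm~\ref{alg:free} stops within
\[
\Ot\Big(\min\Big\{\sqrt{1+S_\eps(M)}\;\Ntr(M)+\frac{H^3}{\eps},\ \ H^2\,\Ntr(M)+\frac{H^5}{\eps}\Big\}\Big)
\]
rounds.
\end{theorem}

\begin{proof}
Let $T$ be the minimum in the statement. Take $R=1$ if the first term attains it, and $R=H$ otherwise. Let $N$ be the first power of two with $N\ge C\ell^2T$, and put
\[
\alpha=500R\tau,\qquad\theta=\eps/500 .
\]
For $C$ large enough, $R^2H^3\tau^2\le10^{-7}\eps$. So this stage is not skipped, and \eqref{eq:alpha} holds. The condition on $h=\alpha^2\Ntr(M)$ in Theorem~\ref{thm:stable} holds as well. The stages up to $N$ use $O(\ell N)$ rounds. This is $\Ot(T)$, because $\Ntr(M)\le\Ot(H^3/\eps^2)$ \cite{azar,aky} and so $\ell=\Ot(1)$. It remains to show that the tests pass at stage $N$.

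\emph{The sampling noise.}
For one batch, let $\xi=\gamma(\hat P-P)V^*$. By Bernstein's inequality, for each $i$,
\begin{equation}\label{eq:bern}
|\xi_i|\le\tau\sigma_i/2+H\tau^2/8
\end{equation}
except with probability $2e^{-\ell}$. For $i\in I$, let $\xi_i'$ be $\xi_i$ clipped to $[-\tau\sigma_i/2,\tau\sigma_i/2]$, and put $Y_i=(\xi_i'-\E\xi_i')/(\tau\sigma_i)$. Put $Y_i=0$ outside $I$. Then $Y\in\mathcal C$ has independent centered coordinates. Moreover,
\[
|\E\xi_i'|\le\E|\xi_i-\xi_i'|\le H\tau^2/8+2He^{-\ell}\le3H\tau^2/8 .
\]
Let $y=Y/(500R)$, so that $\zeta(y)_i=\tau\sigma_iY_i$. On the event \eqref{eq:bern} we get $\|\xi-\zeta(y)\|\le H\alpha\tau$, where we use $\sigma_i<H\alpha$ outside $I$. Replacing $\xi$ by $\zeta(y)$ therefore changes any value function by at most $H^2\alpha\tau\le\theta/4$.

Let $y_j$ be this vector for batch $j$. Apply Theorem~\ref{thm:stable} to $Y$ and to $-Y$ in every batch. This gives
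\begin{equation}\label{eq:phi}
\Phi(\pm y_j)\le8\theta,\qquad\Phi(2y_j)\le16\theta,
\end{equation}
and, for the value goal, $\|q^{\pi^*}(y_j)-Q^*\|\le3\theta$. Next apply Lemma~\ref{lem:loo} and Proposition~\ref{prop} with $W=V^*$. Since $2H^3\tau^2\le\theta/4$ and $\hat V_0^\hp=\hat V_0^*$, we get
\begin{equation}\label{eq:lin}
\|\hat V_j^*-v^*(y_j)\|\le\theta\quad(0\le j\le J),\qquad\|\hat V_0^*-v^\hp(y_0)\|\le\theta .
\end{equation}

\emph{The learned policy.}
Let $f(y)=v^\hp(y)-v^{\pi^*}(y)$. This map is affine, and its entries are at most $\Phi(y)$. By \eqref{eq:lin}, $f(y_0)\ge-2\theta$. With \eqref{eq:phi} this gives
\[
V^\hp-V^*=f(0)=2f(y_0)-f(2y_0)\ge-20\theta,\qquad f(y_j)=2f(0)-f(-y_j)\ge-48\theta .
\]

\emph{The tests.}
For $j\ge1$, batch $j$ is independent of $\hp$. Apply Lemma~\ref{lem:loo} to $\hp$, and apply \eqref{eq:hoeff} to $V^\hp-V^*$. Proposition~\ref{prop} with $W=V^*$ then gives
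\[
\|\hat Q_j^\hp-q^\hp(y_j)\|\le2H^3\tau^2+20H\tau\theta+\theta/4\le\theta .
\]
Hence $\|\hat V_j^*-\hat V_j^\hp\|\le(8+48+2)\theta\le\eps/4$, and Test 1 passes. For the value goal, $\|q^\hp(y_j)-q^{\pi^*}(y_j)\|\le\|f(y_j)\|\le48\theta$. So $\|\hat Q_j^\hp-Q^*\|\le52\theta\le\eps/8$, and Test 2 passes.

The events used above fail with total probability at most $(J+1)(14SA+12SAN)e^{-\ell}\le\delta$.
\end{proof}

We draw three consequences.

\textbf{(1) Transfer needs near ties.} If only polylogarithmically many states have two $\eps$-optimal actions, no safe method saves more than a polylogarithmic factor and the additive term. This holds even when the source equals the new task. So similarity of the tasks does not by itself produce a speedup.

\textbf{(2) Transfer needs a long horizon.} For a fixed discount factor, Algorithm~\ref{alg:free} is instance-optimal on every task, up to logarithms and the additive term.

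\textbf{(3) The additive term does not depend on action gaps.} It is of order $1/\eps$, whereas estimating a noisy value takes order $1/\eps^2$ samples. It depends on $S$ and $A$ only through logarithms.

\section{Discussion for the Quadratic Safe Condition}

We now design a transfer method that can reach the limit of Theorem~\ref{thm:main}. Let $Q^\circ$ be the source Q-function, let $V^\circ=\max_aQ^\circ(\cdot,a)$, and let $\pi^\circ$ be greedy for $Q^\circ$. The Bellman error of the source in the new task is $b=r+\gamma PV^\circ-Q^\circ$.

The safe condition in \cite{wang} rests on the bound $\|Q^\circ-Q^*\|\le H\|b\|$. To certify accuracy $\eps$ with this bound, one must check every entry of $b$ to accuracy $\eps/H$. When transitions are spread out, it is enough to check a sum of squares. Put
\[
G=\{(s,a):V^\circ(s)-Q^\circ(s,a)\le\eps\},\qquad \rho=\max_{i,s'}P_i(s'),\qquad w=\max V^\circ-\min V^\circ .
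\]
Let $g$ be the size of $G$, let $b_G$ be the restriction of $b$ to $G$, and define
\[
B=\|b\|+H\sqrt\rho\,|b_G| .
\]
Algorithm~\ref{alg:transfer} accepts the source when an upper confidence bound on $B$ is small.

\begin{algorithm}[h]
\caption{Q-Function Transfer with the Quadratic Safe Condition}\label{alg:transfer}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:free} on the same stream of rounds, and return its output if it stops first.
\FOR{$N=2,4,8,\dots$}
\STATE Form $\hat P',\hat P''$ from two fresh batches of $N$ rounds.
\STATE $b'=r+\gamma\hat P'V^\circ-Q^\circ$ and $b''=r+\gamma\hat P''V^\circ-Q^\circ$.
\STATE $\kappa=w\sqrt{\ell/(2N)}$ and $\hat\rho=2\max_{i,s'}\hat P'_i(s')+2\ell/N$.
\STATE $U=\max\{0,\ 2\ip{b'_G}{b''_G}+6\sqrt g\,\kappa^2\}$.
\STATE If $\|b'\|+\kappa+H\sqrt{\hat\rho\,U}\le\eps/2$, return $Q^\circ$ or $\pi^\circ$, according to the goal.
\ENDFOR
\end{algorithmic}
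\end{algorithm}

\begin{theorem}\label{thm:transfer}
For every $Q^\circ$, Algorithm~\ref{alg:transfer} is $2\delta$-safe for both goals, and it stops no later than Algorithm~\ref{alg:free}. If $B\le\eps/10$, then with probability at least $1-\delta$ it stops within
\[
\Ot\Big(S+\frac{w^2(1+H^2\rho\sqrt g)}{\eps^2}\Big)
\]
rounds.
\end{theorem}

\begin{proof}
For any policy $\pi$, unrolling the Bellman equation from the pair $i$ gives
\[
Q^\pi(i)-Q^\circ(i)=b(i)+\sum_{t\ge1}\gamma^t\,\E\big[b(s_t,a_t)-V^\circ(s_t)+Q^\circ(s_t,a_t)\big].
\]
Suppose that $\|b\|\le\eps$. Then the bracket is at most $|b(s_t,a_t)|$ on $G$ and at most $0$ outside $G$. For $\pi=\pi^\circ$, the pair $(s_t,a_t)$ lies in $G$ and the bracket equals $b(s_t,a_t)$. For $t\ge1$, the law of $(s_t,a_t)$ has entries at most $\rho$, and so it has Euclidean norm at most $\sqrt\rho$. By the Cauchy--Schwarz inequality,
\[
Q^\circ-B\le Q^{\pi^\circ}\le Q^*\le Q^\circ+B .
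\]
Thus both outputs are correct whenever $B\le\eps/2$.

Fix a stage, and put $e'=b'-b$ and $e''=b''-b$. By Hoeffding's lemma, $\PP(|\ip u{e'}|>\kappa|u|)\le2e^{-\ell}$ for every fixed $u$, and the same holds for $e''$. We apply this to $e''$ conditionally on $e'$, and we apply Chernoff bounds to the entries of $\hat P'$. Except with probability $(2SA+4+2S^2A)e^{-\ell}\le\delta/N$, we obtain
\[
\|e'\|\le\kappa,\qquad|\ip{b_G}{e'_G}|\le\kappa|b_G|,\qquad|\ip{b'_G}{e''_G}|\le\kappa|b'_G|,\qquad\rho\le\hat\rho\le3\rho+6\ell/N .
\]
Since $|b'_G|\le|b_G|+\sqrt g\,\kappa$, it follows that
\[
\big|\ip{b'_G}{b''_G}-|b_G|^2\big|\le2\kappa|b_G|+\sqrt g\,\kappa^2\le\tfrac12|b_G|^2+3\sqrt g\,\kappa^2 .
\]
Therefore $|b_G|^2\le U\le3|b_G|^2+12\sqrt g\,\kappa^2$, and the tested quantity is at least $B$. Summing over $N$ and using Theorem~\ref{thm:safe} proves safety.

If $N\ge6S\ell$, then $\hat\rho\le4\rho$, because $\rho\ge1/S$. The tested quantity is then at most
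\[
4B+\kappa\big(2+7H\sqrt\rho\,g^{1/4}\big).
\]
For $B\le\eps/10$, this is at most $\eps/2$ once $N\ge C\ell w^2(1+H^2\rho\sqrt g)/\eps^2$.
\end{proof}

\section{Synthetic MDPs That Attain the Limit}

Let $S=2k$, $A\ge2$ and $\gamma\ge1/2$. The states are $(j,+)$ and $(j,-)$ for $1\le j\le k$. The reward is $1$ at the states $(j,+)$ and $0$ at the states $(j,-)$. For $x\in[-\frac14,\frac14]^k$, put
\[
x(j,1)=0,\qquad x(j,2)=x_j,\qquad x(j,a)=-\tfrac12\quad(a\ge3).
\]
In the task $M^x$, action $a$ at either state with index $j$ leads to a uniformly random index. Independently, the new sign is $+$ with probability $\frac12+x(j,a)$. Substitution in the Bellman equation shows that
\begin{equation}\label{eq:qx}
Q^*((j,\pm),a)=r(j,\pm)+\gamma\,x(j,a)+\gamma H\big(\tfrac12+\gamma\bar x\big),\qquad\bar x=\frac1k\sum_{j=1}^k\max\{x_j,0\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $S\ge C$ be even, and let $A\ge2$, $\gamma\ge1/2$ and $\eps\le1/S$. For either goal the following hold.
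\begin{enumerate}
\item[(a)] Let $Q^\circ$ be the optimal Q-function of any $M^{x'}$ with $\|x'-x\|\le\eps/(30H)$. Then Algorithm~\ref{alg:transfer} with $\delta=1/40$ has cost $\Ot\big((1+H^2/\sqrt S)/\eps^2\big)$ on $M^x$.
\item[(b)] Every $0.05$-safe algorithm has cost at least $cH^2/(\eps^2\log^2S)$ on some $M^x$.
\end{enumerate}
In particular, every safe algorithm has cost at least $\min\{\sqrt S,H^2\}\,\Ntr(M)/\Ot(1)$ on some task $M$.
\end{theorem}

For the value goal we use a known fact (\cite[Lemma 1]{cailow}, with Bernstein's lower bound for polynomial approximation of $|u|$). There is a constant $c_1>0$ with the following property. For every even $p\ge2$, there are symmetric laws $\mu_0,\mu_1$ on $[-1,1]$ whose first $p$ moments agree and which satisfy $\int|u|\,d\mu_1-\int|u|\,d\mu_0\ge c_1/p$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We have $\rho\le2/S$. By \eqref{eq:qx}, $w\le2$ and $g\le2S$. The Bellman error is $\gamma(x_j-x'_j)$ at action $2$ and zero elsewhere. So $B\le(1+\sqrt2H)\|x-x'\|\le\eps/10$. Now apply Theorem~\ref{thm:transfer} and use $S\le\eps^{-2}$.

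(b) Suppose that a safe algorithm has cost at most $n$ on every $M^x$. Cut it off after $n$ rounds, with an arbitrary output if it has not stopped. It is then correct with probability at least $0.9$ on every $M^x$. The data depend on $x_j$ only through $2n$ independent signs, each with mean $2x_j$.

\emph{Policy goal.} Let $t=160\eps/H$, which is at most $1/4$ for large $S$. Draw the $x_j$ independently and uniformly from $\{-t,t\}$. Let $F$ be the fraction of indices $j$ for which the output policy is not optimal at $(j,-)$. Every such action has gap at least $\gamma t$. After each transition the index is uniform, and independently the sign is $-$ with probability at least $1/4$. So the policy loses at least
\[
\gamma H\cdot\frac F4\cdot\gamma t\ge10F\eps .
\]
A correct output thus has $F\le0.1$, which gives $\E F\le0.2$. If $n\le c/t^2$, however, the two laws of the signs at index $j$ are within total variation $0.2$, by Pinsker's inequality. Then $\E F\ge0.4$. Hence $n>c/t^2$.

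\emph{Value goal.} Let $p=2\lceil\log_2S\rceil$ and $t=32p\eps/(c_1H)$. Again $t\le1/4$ for large $S$. Consider the two priors under which the $x_j/t$ are independent with law $\mu_0$ and with law $\mu_1$, respectively. By \eqref{eq:qx} and symmetry, the two means of $Q^*((1,-),1)$ differ by at least
\[
\gamma^2Ht\,\frac{c_1}{2p}\ge4\eps .
\]
Under each prior this entry has standard deviation at most $Ht/\sqrt k$, which is at most $\eps/10$ for large $S$. By Chebyshev's inequality, the output identifies the prior with error probability at most $0.11$ under each.

Suppose that $8nt^2\le1/4$. With respect to uniform signs, the signs $\omega_1,\dots,\omega_{2n}$ at index $j$ have density
\[
\prod_{l=1}^{2n}(1+2x_j\omega_l)=\sum_{K\subseteq\{1,\dots,2n\}}(2x_j)^{|K|}\prod_{l\in K}\omega_l .
\]
The products on the right are orthonormal, and the terms with $|K|\le p$ have the same mean under both priors. So the squared $L^2$ distance between the two mixture densities is at most
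\[
4\sum_{l>p}\binom{2n}{l}(2t)^{2l}\le4\sum_{l>p}4^{-l}\le4\cdot4^{-p}.
\]
The total variation distance is therefore at most $2^{-p}$ for one index, and at most $k2^{-p}\le1/S$ for all the data. This contradicts the error bound $0.11$. Hence $n>1/(32t^2)$.

Finally, (a) bounds $\Ntr(M^x)$ for every $x$. Dividing (b) by (a) gives the last claim.
\end{proof}

When $\eps\le1/(SH^3)$, the additive terms in Theorem~\ref{thm:main} are at most $H^2/(S\eps^2)$, which is below the bound in (a). So they cannot account for the separation. As a function of $S$ and $H$, the factor $\min\{\sqrt S,H^2\}$ is optimal up to logarithms.

\section{Conclusion}

We determined the largest benefit of safe transfer in tabular RL with synchronous sampling. Up to logarithms and an additive term of order $1/\eps$, the speedup on a task is at most $\min\{\sqrt{1+S_\eps},H^2\}$, whatever is transferred. A source Q-function with a quadratic safe condition attains the worst-case value $\min\{\sqrt S,H^2\}$. This is also the best competitive ratio of a single learning algorithm, so no algorithm is instance-optimal on all tasks when both $S$ and $H$ are large.

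We have not optimized the constants, the logarithms or the powers of $H$ in the additive terms. The upper bound uses synchronous sampling in \eqref{eq:lr}. The corresponding question for adaptive sampling and for online exploration is left for future work.

\end{document}
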